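# Isolating More Independent Faults Than Sensors in Linear Time-Invariant Systems: The Exact Noise Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to isolate simultaneous actuator and sensor faults that may outnumber the sensors. The plant is stable and linear, its input is white, and its noise is Gaussian with level $\sigma$. The faults are mutually independent, stationary, bounded and of finite memory, with unknown laws. To each channel and fault law we attach an algebraically defined order $s$. Once the admissible amplitudes and memories are large enough, deciding whether that channel is faulty takes $\Theta(\sigma^{2s})$ samples as $\sigma\to\infty$. The lower bound holds even for a known plant. The upper bound is attained by a convex classifier that is given the plant order but no model, and that needs no fault-free data unless $s=2$. The order is finite for all nonconstant faults exactly when the channel forms a left-invertible pair with every other channel. Two sensors can therefore serve any number of faults. For generic plants with $p\ge2$ sensors, $m$ channels and sufficiently large observability indices, $s$ is the least order with $p^s+s-1\ge m$ at which the fault has a nonzero cumulant.

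## I. INTRODUCTION

Fault isolation (FI) asks which components of a plant are responsible for abnormal behavior. The classical solution builds residuals that respond to one fault and reject the others [1], [2]. If all faults may act together, this requires a left-invertible fault subsystem, and hence at least as many sensors as faults. That requirement always fails when every sensor and at least one actuator are under suspicion.

Sheikhi, Gleizer, Mohajerin Esfahani and Keviczky [3] recently cast data-driven FI as a classification among subspaces, called fault dictionaries, which are learned from healthy data. They relate the intersection of two dictionaries to transmission zeros. Their theory is noise-free, and their extension to simultaneous faults keeps left invertibility and searches over combinations of dictionaries. They leave the performance under noise open. Later work includes a perturbation analysis of data-driven detection [4] and likelihood-ratio tests for sparse faults in a known plant [5].

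Statistical independence offers a way past the sensor count. Instantaneous mixtures of independent non-Gaussian sources are identifiable when no two mixing vectors are parallel [6]–[8]. Cumulants are known to enlarge the capacity of sensor arrays [9] and to separate convolutive mixtures [10]. For independent samples in strong noise, the first informative moment determines the sample complexity [11], [12], and [13] transfers such upper bounds to a model with dependent samples. We build on these ideas. To our knowledge, they have not yielded the informative order for a dynamical plant whose other channels carry unknown faults, nor a matching lower bound for a single trajectory.

**Contributions**: We treat stable plants with white input and Gaussian noise, under independent, stationary, bounded faults of finite memory. We find the exact noise exponent of the sample complexity of FI when the amplitude and memory bounds are large enough (Theorem IV.3). A classifier that learns its dictionaries from the faulty record attains this exponent (Theorem III.2). We then show that the pairs of dictionaries studied in [3] decide whether any number of nonconstant faults can be isolated (Proposition V.1). Finally, we compute the exponent for generic plants with large enough observability indices (Theorem V.3). For faults whose relevant cumulant is nonzero, it grows logarithmically with the number of channels. For a static plant with two sensors, it grows at least linearly.

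**Notation**. The range and nullspace of a matrix are $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$. Norms of vectors and tensors are Euclidean, and $\mathsf e_i$ is the $i$th unit vector. The forward shift is $q$, and $\mathbf v_{t,L}$ stacks $v_t,\dots,v_{t+L-1}$. Constants $M,M_1,M_2$ depend neither on the noise level $\sigma$ nor on the record length $N$. The value of $M$ may change from line to line.

## II. RESIDUAL GENERATION

### A. System

Consider a plant of order $n$ with $n_u$ inputs and $p\ge2$ outputs,

$$
\begin{aligned}
x_{t+1}&=Ax_t+B_u(u_t+f^{\rm a}_t)+Ke_t,\\
y_t&=Cx_t+D_u(u_t+f^{\rm a}_t)+f^{\rm s}_t+e_t .
\end{aligned}\tag{1}
$$

There are $m\ge2$ candidate channels, each an actuator or a sensor. The entry of $(f^{\rm a},f^{\rm s})$ belonging to channel $j$ is $f^{(j)}$, and all other entries are zero. Any number of candidates may be faulty. The data are $\{u_t,y_t\}_{t=1}^N$. Put

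$$G(z)=C(zI-A)^{-1}B_u+D_u,\qquad H(z)=C(zI-A)^{-1}K+I .$$

**Assumption II.1.** The matrices $A$ and $A-KC$ are Schur, $(A,B_u)$ is controllable, $(A,C)$ is observable, and no column of $G$ is zero. The $e_t$ are i.i.d. centered Gaussian with covariance $\sigma^2\Sigma$, where $\Sigma\succ0$ is fixed and $\sigma\ge1$. The $u_t$ are i.i.d. and centered, with nonsingular covariance and finite moments of all orders. The system is in steady state.

A process $f$ is *$h$-dependent* if $(f_\tau)_{\tau\le t}$ and $(f_\tau)_{\tau>t+h}$ are independent for every $t$. Let $\mathcal F(h,b)$ be the set of laws of strictly stationary $h$-dependent processes with $|f_t|\le b$. These classes cover biases, random spikes, bounded jitter and trains of randomly timed finite pulses. They also contain the zero process, which represents a healthy channel. A *fault law* is a member of some $\mathcal F(h,b)$.

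**Assumption II.2.** The processes $u,e,f^{(1)},\dots,f^{(m)}$ are mutually independent, and the law of each $f^{(j)}$ belongs to $\mathcal F(h,b)$.

### B. Residual

Write $G=P^{-1}Q$ with left coprime polynomial matrices and $P$ row reduced. The row degrees $\nu_1,\dots,\nu_p$ of $[Q\ \ P]$ are the observability indices, and they sum to $n$. The *signature* $g_j(z)$ of channel $j$ is its column in $[Q\ \ P]$. By (1),

$$
\rho:=P(q)y-Q(q)u=\sum_j g_j(q)f^{(j)}+P(q)H(q)e .\tag{2}
$$

On a window of length $L>n$, set $w_t=[\mathbf u_{t,L}^\top\ \ \mathbf y_{t,L}^\top]^\top$. Healthy noise-free windows form the range of

$$
\mathcal G_L=\begin{bmatrix}I&0\\ \mathcal T_L^u&\mathcal O_L\end{bmatrix},
$$

where $\mathcal T^u_L$ is the block-Toeplitz matrix of Markov parameters and $\mathcal O_L$ is the observability matrix. This range has dimension $n+Ln_u$.

Let $\mathcal K$ be the orthogonal projector onto $\mathcal N(\mathcal G_L^\top)$. Let $E_j$ insert a vector of $\mathbb R^L$ into the coordinates of channel $j$, with a minus sign for actuators. Since $(u+f^{\rm a},y-f^{\rm s})$ obeys the healthy equations,

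$$
\mathcal Kw_t=\sum_j\mathcal D_j\mathbf f^{(j)}_{t,L}+(\text{a linear function of }\mathbf e_{t,L}),\qquad \mathcal D_j:=\mathcal KE_j .\tag{3}
$$

Up to a choice of coordinates, the $\mathcal D_j$ are the fault dictionaries of [3].

## III. FAULT ISOLATION SCHEME

When $m>p$, a dictionary may lie in the sum of the others. Cumulants, however, are multilinear and additive over independent summands [14]. The order-$k$ cumulant of (3) therefore involves the powers $\mathcal D_j^{\otimes k}$ and no mixed products. We classify among these lifted dictionaries.

### A. Lifted dictionaries

An *array of width $d$* is a function $\alpha$ on $\mathbb Z^k$ that is invariant under adding $(1,\dots,1)$ and vanishes when $\max_at_a-\min_at_a>d$. Its transform is

$$
\widetilde\alpha(z)=\sum_{t:\,t_k=0}\alpha(t)z_1^{-t_1}\cdots z_k^{-t_k},\qquad
z\in\Omega_k:=\{z\in\mathbb C^k:z_1\cdots z_k=1\}.
$$

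This is a bijection between arrays of finite width and Laurent polynomials on $\Omega_k$. Symmetric arrays correspond to symmetric functions.

For $F\in\mathcal F(h,b)$, the cumulants $\kappa_k(t)=\operatorname{cum}(f_{t_1},\dots,f_{t_k})$ form a symmetric array of width $(k-1)h$. Indeed, a larger spread leaves a gap exceeding $h$ between consecutive times. The moment–cumulant formula gives $|\kappa_k(t)|\le(kb)^k$. The transform $S_k:=\widetilde\kappa_k$ is the *polyspectrum* of $F$.

For a polynomial column $g(z)=\sum_l\gamma_lz^l$, define

$$
g^{[k]}(z)=g(z_1)\otimes\cdots\otimes g(z_k),\qquad
(g*\alpha)(t)=\sum_{l_1,\dots,l_k}\gamma_{l_1}\otimes\cdots\otimes\gamma_{l_k}\,\alpha(t+l).
$$

If $\alpha$ has width $d$, then $g*\alpha$ has width $d+\deg g$ and transform $\widetilde\alpha\,g^{[k]}$. By multilinearity, $g*\kappa_k$ is the cumulant array of $g(q)f$.

**Definition III.1 (Isolation order).** A fault law $F$ on channel $c$ is *masked at order $k$* if there are Laurent polynomials $a_j$ such that

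$$
S_k\,g_c^{[k]}=\sum_{j\ne c}a_j\,g_j^{[k]}\quad\text{on }\Omega_k .\tag{4}
$$

The *isolation order* $s_c(F)$ is the least $k\ge1$ at which $F$ is not masked. It is infinite if there is no such $k$.

Failure of (4) is visible on a finite window. Whenever a $k$th tensor power of a matrix acts on an array, the array is restricted to $\{0,\dots,L-1\}^k$.

**Lemma III.1.** Let $F\in\mathcal F(h,b)$ be unmasked at order $k$ on channel $c$, and let $L\ge(k-1)h+2n+1$. Then $\mathcal D_c^{\otimes k}\kappa_k$ has distance $\delta>0$ from the subspace

$$\Big\{\sum_{j\ne c}\mathcal D_j^{\otimes k}\alpha_j:\ \alpha_j\text{ has width }(k-1)h\Big\}.$$

*Proof.* Otherwise $\mathcal D_c^{\otimes k}\kappa_k=\sum_{j\ne c}\mathcal D_j^{\otimes k}\alpha_j$ for some such arrays. Let $R$ be the matrix mapping $w_t$ to $\boldsymbol\rho_{t,L-n}$. It annihilates $\mathcal G_L$, so $R\mathcal D_j=RE_j$ is the matrix of the filter $g_j(q)$. Applying $R^{\otimes k}$ gives

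$$g_c*\kappa_k=\sum_{j\ne c}g_j*\alpha_j\quad\text{on }\{0,\dots,L-n-1\}^k .$$

Both sides have width $(k-1)h+n\le L-n-1$, so they agree everywhere. Taking transforms gives (4), a contradiction. □

### B. Cumulant classifier

The classifier is given $n,h,b$, an order $k$, and a confidence parameter $\beta\ge1$. It uses $L=(k-1)h+2n+1$.

1. Average $w_t\mathbf u_{t-n,L+n}^\top$ over the record to obtain $\widehat\Gamma$. Let $\widehat{\mathcal K}$ project onto the orthogonal complement of its $n+Ln_u$ leading left singular vectors. Put $\widehat{\mathcal D}_j=\widehat{\mathcal K}E_j$.
2. Compute the order-$k$ cumulant tensor $\widehat W$ of $w_t$ from its sample moments. If $k=2$, subtract the same tensor computed from a healthy record with the same length, input law and noise law.
3. Solve the convex problem
$$
\widehat d_c=\min\Big\|\widehat{\mathcal K}^{\otimes k}\widehat W-\sum_{j\ne c}\widehat{\mathcal D}_j^{\otimes k}\alpha_j\Big\|\tag{5}
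$$
over arrays $\alpha_j$ of width $(k-1)h$ with entries bounded by $(kb)^k$.
4. Declare channel $c$ faulty if $\widehat d_c>\beta\widehat\sigma^k/\sqrt N$, where $\widehat\sigma^2=N^{-1}\sum_t\|y_t\|^2$.

Step 1 uses the input as an instrument, as in [15]. One convex problem is solved per channel, and fault combinations are never enumerated.

**Theorem III.2.** Under Assumptions II.1 and II.2, the following hold uniformly over the laws in $\mathcal F(h,b)$ of the faults $f^{(j)}$, $j\ne c$. The constant $M$ does not depend on $\beta$.

(i) If $f^{(c)}=0$ and $N\ge M\beta^2$, channel $c$ is declared faulty with probability at most $M/\beta^2$.

(ii) If $f^{(c)}$ has a fixed law $F$ that is unmasked at order $k$, and $N\ge M\beta^2\sigma^{2k}$, the fault is missed with probability at most $M/\beta^2$.

*Proof.* (Population quantities): Let $\Gamma=\mathbb E\widehat\Gamma$. Faults and noise do not contribute to $\Gamma$, because they are independent of the centered input. If $x^u_t$ is the part of the state driven by $u$, then

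$$\Gamma=\mathcal G_L\,\mathbb E\left[\begin{bmatrix}\mathbf u_{t,L}\\x_t^u\end{bmatrix}\mathbf u_{t-n,L+n}^\top\right].$$

The expectation has full row rank by whiteness and controllability. Thus $\mathcal R(\Gamma)=\mathcal R(\mathcal G_L)$. Optimality of the truncated singular value decomposition gives $\|\widehat{\mathcal K}\Gamma\|\le2\|\widehat\Gamma-\Gamma\|$ in operator norm. The two projectors have equal rank, so

$$\|\widehat{\mathcal K}-\mathcal K\|=\|\widehat{\mathcal K}(I-\mathcal K)\|\le M\|\widehat\Gamma-\Gamma\|.\tag{6}$$

Let $W$ be the population version of $\widehat W$. Centered Gaussian noise has no cumulants of order $k\ne2$, and for $k=2$ its contribution has been subtracted. Hence $\|W\|\le M$ uniformly in $\sigma$. By (3),

$$\mathcal K^{\otimes k}W=\sum_j\mathcal D_j^{\otimes k}\kappa_k^{(j)},$$

where $\kappa_k^{(j)}$ is the cumulant array of $f^{(j)}$. The population value $d_c$ of (5) is therefore zero in case (i). In case (ii), Lemma III.1 gives $d_c\ge\delta$.

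(Concentration): The vector $(\mathbf u_{t-n,L+n},w_t/\sigma)$ is obtained by filtering the $h$-dependent process $(u,e/\sigma,f)$. The filter decays exponentially and the moments of this process are bounded, both uniformly in $\sigma\ge1$ and in the fault laws.

Truncating the filter at lag $J$ changes any fixed monomial by an amount exponentially small in $J$, in mean square. It also makes values more than $J+L+n+h$ steps apart independent. The autocovariances of each monomial thus decay exponentially, and each sample moment has variance at most $M/N$.

Fix a small $\eta\in(0,1]$. By Chebyshev's inequality, with probability at least $1-M/(\eta\beta)^2$, all normalized sample moments used by the classifier are within $\eta\beta/\sqrt N\le\eta$ of their means. Cumulants are polynomials in moments, and $\mathbb E\|y_t\|^2\ge\sigma^2\operatorname{tr}\Sigma$. On this event, therefore,

$$
\|\widehat\Gamma-\Gamma\|\le\frac{M_1\eta\beta\sigma}{\sqrt N},\qquad
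\|\widehat W-W\|\le\frac{M_1\eta\beta\sigma^k}{\sqrt N},\qquad
\frac1{M_1}\le\frac{\widehat\sigma}{\sigma}\le M_1 .
$$

(Decision): The tensor $W$ and the feasible set of (5) are bounded. Together with (6), this gives

$$|\widehat d_c-d_c|\le M_2\eta\beta\sigma^k/\sqrt N,$$

where $M_1,M_2$ do not depend on $\eta$. Choose $\eta$ so that $M_2\eta\le M_1^{-k}$. The error is then at most the threshold, which proves (i). For $N\ge M\beta^2\sigma^{2k}$ the threshold is below $\delta/2$, which proves (ii). □

**Remark III.1.** Part (i) does not involve $\sigma$. Orders $1,\dots,\bar k$ can thus be run together, at the cost of adding their false-alarm probabilities. Only an upper bound $\bar k\ge s_c(F)$ is then needed.

## IV. PERFORMANCE LIMIT

We now show that no test has a better exponent. The first lemma realizes the coefficients in (4) by actual fault signals.

**Lemma IV.1.** For $1\le k<s$, let $\alpha_k$ be a real symmetric array on $\mathbb Z^k$ of width $d$. For some $b$, there are two laws in $\mathcal F(d,b)$ whose cumulant arrays satisfy $\kappa_k'-\kappa_k=\alpha_k$ for all $k<s$.

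*Proof.* Consider the space of tuples of symmetric tensors of orders $1,\dots,s-1$ over $\mathbb R^{d+1}$. The moment tuples of finitely supported laws form a convex subset. This subset lies in no affine hyperplane, since a nonzero polynomial cannot vanish everywhere. It therefore has an interior point.

The map from moments to cumulants is a homeomorphism. Hence the differences of cumulant tuples contain a neighborhood of zero. They are also closed under addition, by summing independent vectors, so they fill the whole space.

Choose bounded random vectors $\xi,\xi'$, indexed by $0,\dots,d$, with

$$\operatorname{cum}(\xi'_{t_1},\dots,\xi'_{t_k})-\operatorname{cum}(\xi_{t_1},\dots,\xi_{t_k})=\alpha_k(t)\,\mathbf 1\{\min\nolimits_at_a=0\},\qquad k<s.$$

With i.i.d. copies $\xi^{(\tau)}$, put $f_t=\sum_{i=0}^d\xi_i^{(t-i)}$, and define $f'$ likewise. These processes are bounded, stationary and $d$-dependent. Their cumulant arrays are the sums of all diagonal translates of the cumulant tensors of $\xi$ and $\xi'$. Exactly one translate of each $t$ has minimum zero, so the difference is $\alpha_k$. □

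For independent samples, the next estimate is the moment-matching bound underlying [11], [12]. We need it for dependent samples, with only linear growth in $N$.

**Lemma IV.2.** Let $X,X'$ be $h$-dependent sequences in $\mathbb R^p$, bounded in norm by $b$, whose joint moments of all orders below $s$ agree. Let $Z_t$ be i.i.d. standard Gaussian vectors independent of them. For $0<\varepsilon\le1$, the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}\big((Z_t+\varepsilon X_t)_{t=1}^N\,\big\|\,(Z_t+\varepsilon X'_t)_{t=1}^N\big)\le MN\varepsilon^{2s},
$$

where $M$ depends only on $p,h,b,s$.

*Proof.* Fix a time $t$ and past observations $v_1,\dots,v_{t-1}$. For a set of times $I$, put

$$\Lambda_I=\prod_{\tau\in I}\exp\big(\varepsilon v_\tau^\top X_\tau-\varepsilon^2\|X_\tau\|^2/2\big).$$

The posterior mean of a function $\phi$ of the signal is

$$\langle\phi\rangle=\mathbb E[\phi\Lambda_{[1,t-1]}]\big/\mathbb E\Lambda_{[1,t-1]}.$$

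Define $\langle\phi\rangle'$ from $X'$ and the same observations. Set

$$\Delta(\phi)=\langle\phi\rangle-\langle\phi\rangle',\qquad V=1+\sum_{\max(1,t-sh)\le\tau<t}\|v_\tau\|.$$

We claim that, for $i=0,\dots,s$,

$$|\Delta(\phi)|\le\varepsilon^i\exp(MV)\tag{7}$$

for every monomial $\phi$ of degree at most $s-i$ in the signal entries at times in $[t-(s-i)h,\,t]$.

The case $i=0$ follows from boundedness. Let $i\ge1$, and assume the claim for smaller indices. Since $\deg\phi<s$, the monomial has the same prior mean $\mu$ under both laws. Take

$$I=[t-(s-i+1)h,\,t-1]\cap[1,\infty).$$

The factor $\Lambda_{[1,t-1]}\Lambda_I^{-1}$ involves only times more than $h$ steps before those of $\phi$, so it is independent of $\phi$. Thus

$$\langle(\phi-\mu)\Lambda_I^{-1}\rangle=\langle(\phi-\mu)\Lambda_I^{-1}\rangle'=0.\tag{8}$$

Taylor's theorem in $\varepsilon$ gives

$$\Lambda_I^{-1}=1+\sum_{l=1}^{i-1}\varepsilon^l\psi_l+\varepsilon^i r .$$

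Here $\psi_l$ is a homogeneous polynomial of degree $l$ in the signal entries on $I$. Its coefficients and the remainder $r$ are bounded by $\exp(MV)$. Subtracting the two identities in (8) yields

$$|\Delta(\phi)|\le\sum_{l=1}^{i-1}\varepsilon^l\big|\Delta((\phi-\mu)\psi_l)\big|+\varepsilon^i\exp(MV).$$

The polynomial $(\phi-\mu)\psi_l$ has degree at most $s-(i-l)$. Its times lie in $[t-(s-(i-l))h,\,t]$. The claim with index $i-l$ applies to each of its monomials, which proves (7).

Relative to the standard Gaussian law, the two conditional densities of the next observation $v_t$ are $\pi=\langle\Lambda_{\{t\}}\rangle$ and $\pi'=\langle\Lambda_{\{t\}}\rangle'$. Expand $\Lambda_{\{t\}}$ to order $s-1$ in $\varepsilon$. The coefficient of $\varepsilon^l$ has degree $l$ in $X_t$, so (7) applies with $i=s-l$. We obtain

$$|\pi-\pi'|\le\varepsilon^s\exp\big(M(V+\|v_t\|)\big).$$

Boundedness of $X'$ also gives $\pi'\ge\exp(-M(1+\|v_t\|))$. The conditional divergence is at most the Gaussian integral of $(\pi-\pi')^2/\pi'$, and hence at most $\varepsilon^{2s}\exp(MV)$.

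Finally, $V$ involves at most $sh$ observations, each a standard Gaussian vector plus a bounded one. Thus $\mathbb E\exp(MV)$ is bounded uniformly in $t$ and $\varepsilon$. Summing over $t$ by the chain rule completes the proof. □

A *configuration* is a choice of fault law for every channel.

**Theorem IV.3.** Consider (1) under Assumptions II.1 and II.2, and let $F$ be a fault law with $s=s_c(F)<\infty$. There exist $h_0,b_0,M$ with the following properties.

(i) There are two configurations in $\mathcal F(h_0,b_0)$, independent of $\sigma$ and $N$, with $f^{(c)}\sim F$ in the first and $f^{(c)}=0$ in the second. The two error probabilities of every test between them sum to at least

$$1-M\big(\sigma^{-1}+\sqrt N\,\sigma^{-s}\big).$$

The test may know the plant, the noise law and both configurations.

(ii) Fix $h\ge h_0$ and $b\ge b_0$. Let $N^\star(\sigma)$ be the least $N$ for which some test of $f^{(c)}=0$ against $f^{(c)}\sim F$ has both errors at most $1/4$, for all laws in $\mathcal F(h,b)$ on the other channels. Then

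$$N^\star(\sigma)=\Theta(\sigma^{2s})\qquad(\sigma\to\infty),$$

and the classifier of Section III with $k=s$ attains this rate.

*Proof.* (Matching moments): Identity (4) holds for each $k<s$. Taking real parts of coefficients makes the $a_j$ real. Permuting the variables and the tensor factors together leaves $S_k$ and every $g_j^{[k]}$ unchanged. By averaging over permutations, we may therefore take the $a_j$ symmetric.

For each $j\ne c$, Lemma IV.1 supplies laws $F_j,F'_j$ such that the order-$k$ polyspectrum of $F_j'$ minus that of $F_j$ is the corresponding $a_j$, for all $k<s$. The first configuration consists of $F$ and the $F_j$. The second consists of zero and the $F_j'$.

Let $X$ and $X'$ denote $\sum_jg_j(q)f^{(j)}$ in the two configurations. These processes are bounded and finitely dependent. By (4), their cumulants below order $s$ agree, and so do their joint moments.

(Reduction to white noise): Reveal the entire input sequence to the test. The remaining information is the restriction to $[1,N]$ of

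$$y-G(q)u=P(q)^{-1}X+H(q)e,\tag{9}$$

which is independent of $u$. The filter $P^{-1}$ decays exponentially because $A$ is Schur. Also, $H$ is nonsingular on the unit circle because $A-KC$ is Schur. Choose $\gamma>0$ such that, on that circle,

$$H\Sigma H^*\succeq\gamma^2I,\qquad H\Sigma H^*\succeq\gamma^2P^{-1}(P^{-1})^* .$$

Replace $X_t$ by zero outside $[1,N]$. By exponential decay, this changes the observed vector (9) by at most $M$ in norm, uniformly in $N$. Conditionally on $X$, that vector is Gaussian with covariance at least $\gamma^2\sigma^2I$. Its law therefore changes by at most $M/\sigma$ in total variation. Do the same for $X'$.

By the second spectral inequality, $H(q)e$ has the law of $\gamma\sigma P(q)^{-1}Z+\zeta$, where $Z$ is standard white Gaussian noise and $\zeta$ is an independent stationary Gaussian process. The modified observation is thus a function of $(X_t+\gamma\sigma Z_t)_{t=1}^N$ and of independent variables whose law is common to both configurations.

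Apply Lemma IV.2 to $X/\gamma$ and $X'/\gamma$ with $\varepsilon=1/\sigma$. By data processing and Pinsker's inequality, the two modified laws are within $M\sqrt N\sigma^{-s}$ in total variation. The errors of a test sum to at least one minus the total variation distance, which proves (i).

Part (i) gives the lower bound in (ii). Theorem III.2, with $k=s$ and a large fixed $\beta$, gives the upper bound. □

## V. FAULT DISCERNIBILITY

It remains to decide when the isolation order is finite and to compute it.

### A. Pairs of dictionaries

Call channel $c$ *pairwise discernible* if $g_c$ and $g_j$ are linearly independent over $\mathbb R(z)$ for every $j\ne c$. Equivalently, every two-fault subsystem containing $c$ is left invertible. This is the setting in which [3] counts intersections by transmission zeros.

**Proposition V.1.** Under Assumption II.1, $s_c(F)$ is finite for every nonconstant fault law $F$ if and only if $c$ is pairwise discernible.

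*Proof.* ($\Leftarrow$) For each $j\ne c$, choose a polynomial row $\lambda_j$ with $\lambda_jg_j=0$ and $\lambda_jg_c\ne0$. After multiplication by scalar polynomials, all the $\lambda_jg_c$ equal one polynomial $\varphi\ne0$.

Let $k\ge\max(2,m-1)$, and list the other channels as $j_1,\dots,j_k$, each at least once. Applying $\lambda_{j_1}(z_1)\otimes\cdots\otimes\lambda_{j_k}(z_k)$ to (4) gives

$$S_k(z)\,\varphi(z_1)\cdots\varphi(z_k)=0\quad\text{on }\Omega_k .$$

Laurent polynomials on $\Omega_k$ form an integral domain, and each $\varphi(z_a)$ is nonzero there because $k\ge2$. Hence masking forces $S_k\equiv0$.

If $F$ were masked at every order, the bounded variable $f_0$ would have finitely many nonzero cumulants. Its characteristic function would be the exponential of a polynomial. By Marcinkiewicz's theorem [16], such a variable is Gaussian or constant. Being bounded, it would be constant.

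($\Rightarrow$) If $c$ is not pairwise discernible, then $\varphi g_c=\psi g_j$ for some $j\ne c$ and nonzero polynomials $\varphi,\psi$. Let $\xi$ consist of i.i.d. random signs. The nonconstant fault $\varphi(q)\xi$ on $c$ has the same residual as $\psi(q)\xi$ on $j$, so it is masked at every order. □

**Remark V.1.** Each scalar residual $\lambda_j(q)\rho$ above is required to reject only one fault. Yet, for $k\ge\max(3,m-1)$, the joint cumulant of the listed residuals at time $t$ equals the $k$th cumulant of $\varphi(q)f^{(c)}_t$. This identity needs neither stationarity nor finite memory of the faults. Geometrically, a product of linear forms can vanish on a union of subspaces without vanishing on their sum, as in [17].

**Remark V.2.** Independence cannot simply be dropped. If $m>p$, there is a nontrivial polynomial relation $\sum_j\varphi_jg_j=0$. The dependent faults $f^{(j)}=\varphi_j(q)\xi$ then leave the record unchanged.

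### B. Generic isolation order

At $k$ distinct frequencies, the tensors $g^{[k]}(z)$ can span all $p^k$ dimensions. At repeated frequencies their span is smaller, although (4) must hold there too. We first choose coordinates that remove this degeneracy.

Let $\theta(z)=(\theta_1(z),\dots,\theta_k(z))$ be the elementary symmetric polynomials, so that $\Omega_k=\{\theta_k(z)=1\}$. Classically, $\mathbb C[z_1,\dots,z_k]$ is a free module of rank $k!$ over the symmetric polynomials. Fix a basis $\omega_1,\dots,\omega_{k!}$. Every polynomial map $T:\mathbb C^k\to(\mathbb C^p)^{\otimes k}$ then has a unique expansion

$$T(z)=\sum_i\omega_i(z)\,T_i(\theta(z))$$

with polynomial $T_i$. For $\vartheta\in\mathbb C^k$, let $[T]_\vartheta$ stack the vectors $T_i(\vartheta)$. The dimension count below is familiar from Weyl modules [18], and we give a direct proof.

**Lemma V.2.** There is an idempotent polynomial matrix $\Pi(\vartheta)$ of rank $p^k$ at every $\vartheta$. Its range contains $[g^{[k]}]_\vartheta$ for every polynomial column $g$, and is spanned by those with $\deg g<k$.

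*Proof.* Symmetrize $T$ by averaging over simultaneous permutations of variables and tensor factors. This operation commutes with multiplication by symmetric polynomials. It therefore acts on $[T]_\vartheta$ by an idempotent polynomial matrix $\Pi(\vartheta)$, whose range is $\{[T]_\vartheta:T\text{ symmetric}\}$. The rank equals the trace, so it is constant by continuity.

To find the rank, take $\vartheta=\theta(z)$ with distinct $z_a$. By interpolation, $[T]_\vartheta$ corresponds bijectively to the values of $T$ at the $k!$ orderings of $z$. For symmetric $T$, the value at one ordering is arbitrary and determines the rest. The rank is thus $p^k$.

By polarization, the maps $g^{[k]}$ span the symmetric maps. For an arbitrary $\vartheta$, put

$$\chi_\vartheta(x)=x^k-\vartheta_1x^{k-1}+\dots+(-1)^k\vartheta_k .$$

Since $\chi_{\theta(z)}(z_a)=0$, the polynomial $\chi_\vartheta(z_a)$ lies in the ideal generated by the $\theta_i(z)-\vartheta_i$. Every multiple $T$ of it has $[T]_\vartheta=0$. Consequently, $[g^{[k]}]_\vartheta$ is unchanged when $g$ is reduced modulo $\chi_\vartheta$. □

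**Theorem V.3.** Let $p\ge2$, define

$$s_0=\min\{s\ge1:\ p^s+s-1\ge m\},$$

and fix row degrees $\nu_1,\dots,\nu_p\ge s_0$ and a fault law $F$. For Lebesgue-almost every coefficient choice of $[Q\ \ P]$ with these row degrees, every channel $c$ satisfies

$$s_c(F)=\min\{k\ge s_0:\ S_k\not\equiv0\},$$

with $\min\emptyset=\infty$.

*Proof.* Let $\mathcal V$ be the complex vector space of columns whose $i$th entry has degree at most $\nu_i$. The signatures range freely over the real points of $\mathcal V^m$. A proper algebraic subset meets those points in a null set. It therefore suffices to treat each $c$ and $k$ outside such a subset.

If $S_k\equiv0$, masking is trivial. We show that masking also holds for $k<s_0$, and that it fails for $k\ge s_0$ when $S_k\not\equiv0$.

(First case, $k<s_0$): Here $m-1>p^k+k-2$. Consider pairs $(\vartheta,\lambda)$, where $\vartheta_k=1$ and $\lambda=\lambda\Pi(\vartheta)$ is a nonzero row taken up to scale. They form a variety of dimension $(k-1)+(p^k-1)$.

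For each pair, $g\mapsto\lambda[g^{[k]}]_\vartheta$ is a nonzero polynomial on $\mathcal V$, by Lemma V.2. Requiring it to vanish at all $g_j$, $j\ne c$, defines a set of codimension $m-1$. This exceeds the dimension of the variety of pairs. The union of these sets therefore lies in a proper algebraic subset of $\mathcal V^m$.

Outside that subset, the columns $[g_j^{[k]}]_\vartheta$, $j\ne c$, span $\mathcal R(\Pi(\vartheta))$ at every $\vartheta$ with $\vartheta_k=1$. Their minors of size $p^k$ have no common zero on this hyperplane. By Hilbert's Nullstellensatz, a polynomial combination of the minors equals one there.

Adjoining $[g_c^{[k]}]_\vartheta$ leaves the rank at most $p^k$. By Cramer's rule, each minor times this column is a polynomial combination of the other columns. Combining the last two facts gives polynomials $\pi_j$ with

$$[g_c^{[k]}]_\vartheta=\sum_{j\ne c}\pi_j(\vartheta)[g_j^{[k]}]_\vartheta\qquad\text{whenever }\vartheta_k=1 .$$

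Thus (4) holds with $a_j(z)=S_k(z)\pi_j(\theta(z))$.

(Second case, $k=s_0$ and $S_k\not\equiv0$): Call a point $z\in\Omega_k$ and a linear form $\lambda$ on $(\mathbb C^p)^{\otimes k}$ a *witness* if

$$\lambda g_j^{[k]}(z)=0\quad(j\ne c),\qquad S_k(z)\,\lambda g_c^{[k]}(z)\ne0 .$$

A witness rules out (4). By Chevalley's theorem, the tuples in $\mathcal V^m$ that admit one form a constructible set. If this set has nonempty Euclidean interior, its complement lies in a proper algebraic subset. We construct an interior point.

Choose $z^\circ\in\Omega_k$ with distinct entries and $S_k(z^\circ)\ne0$. Let $\lambda^\circ$ extract the coordinate $(1,\dots,1)$, and take $g_c=\mathsf e_1$. Introduce two families of columns in $\mathcal V$.

- For each multi-index $\mathbf i\in\{1,\dots,p\}^k$ other than $(1,\dots,1)$, take $g$ with $g(z_a^\circ)=\mathsf e_{i_a}$ for all $a$. Require its first entry to vanish to second order at one $z_a^\circ$ with $i_a\ne1$. Hermite interpolation achieves this with degree at most $k$.
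- For each $a=1,\dots,k-1$, take $g(x)=(x-z_a^\circ)\mathsf e_1$.

These $p^k+k-2$ columns give as many equations $\lambda g^{[k]}(z)=0$, all satisfied at $(z^\circ,\lambda^\circ)$. Normalize $\lambda_{(1,\dots,1)}=1$. The unknowns are the other $p^k-1$ entries of $\lambda$ and the free coordinates $z_1,\dots,z_{k-1}$.

At $(z^\circ,\lambda^\circ)$, the equation indexed by $\mathbf i$ has differential $d\lambda_{\mathbf i}$, since the double zero removes all derivatives in $z$. The equation indexed by $a$ has differential

$$\prod_{a'\ne a}(z^\circ_{a'}-z^\circ_a)\,dz_a .$$

The Jacobian is diagonal and invertible. By the holomorphic implicit function theorem, the witness persists under all small perturbations of the columns.

Since $m-1\le p^k+k-2$, we can use $m-1$ of these columns as the competing signatures and keep the unused ones fixed. This gives the required interior point.

(Third case, $k>s_0$): Start with $k=s_0+1$, for which $m\le p^{s_0}+s_0-1\le p^k$. Fix $z^\circ\in\Omega_k$ with distinct entries. Interpolation of degree $k-1=s_0$ can make the $g_j^{[k]}(z^\circ)$ distinct coordinate tensors. Generically, therefore, these $m$ tensors are independent and all $g_j(1)$ are nonzero.

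Appending ones to $z^\circ$ then preserves independence at every larger order. Since $\Omega_k$ is irreducible, independence at one point implies independence on a dense subset. There, (4) forces $S_k=0$, and hence $S_k\equiv0$. □

**Remark V.3.** Stable plants have positive measure in this coefficient space, so Theorems IV.3 and V.3 combine. A fault with $S_{s_0}\not\equiv0$ then costs $\Theta(\sigma^{2s_0})$ samples, where $s_0$ is $\lceil\log_pm\rceil$ or one less. Sufficiently rare i.i.d. spikes of fixed height are an example. The largest number of channels for each rate is as follows.

| Samples | $\sigma^2$ | $\sigma^4$ | $\sigma^6$ | $\sigma^8$ |
|---|---|---|---|---|
| $p=2$ | 2 | 5 | 10 | 19 |
| $p=3$ | 3 | 10 | 29 | 84 |

The first column is the classical limit $m\le p$. The $s-1$ channels beyond $p^s$ come from complex frequency tuples at which the competing lifted signatures lose rank. These are analogues of transmission zeros, and here they help isolation. Our use of them relies on finite fault memory.

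## VI. EXAMPLES

The following cases can be worked out exactly. All actuators and sensors are candidates.

**Scenario 1.** Take a single-input plant whose transfer function has at least two nonzero entries, such as the three-output example of [3]. Its full fault subsystem is not left invertible. At order two, use the columns of $[G\ \ I]=P^{-1}[Q\ \ P]$. The sensors give the tensors $\mathsf e_i\otimes\mathsf e_i$, whereas $G(z)\otimes G(1/z)$ has a nonzero off-diagonal entry. The lifted signatures are therefore independent for almost all $z$. Every nonconstant fault has isolation order at most two, with equality when its mean is zero.

**Scenario 2.** Take a static plant with two sensors and pairwise nonparallel signatures. By the Vandermonde determinant, any $k+1$ of the tensors $g_j^{\otimes k}$ span the symmetric tensors of order $k$. Every fault is thus masked for $k\le m-2$, so $s_c(F)\ge m-1$.

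**Scenario 3.** Take two sensors that see the actuators with different delays,

$$y^{(1)}_t=\sum_{i=1}^{n_u}u^{(i)}_t,\qquad y^{(2)}_t=\sum_{i=1}^{n_u}u^{(i)}_{t-i},\qquad m=n_u+2 .$$

Multiplying a row of $[Q\ \ P]$ by a power of $z$ does not affect (4). We may therefore use the signatures $(1,z^{-i})^\top$, $\mathsf e_1$ and $\mathsf e_2$. The entries of the $i$th lifted actuator signature are $x_I^i$, where $I\subseteq\{1,\dots,k\}$ and $x_I=\prod_{a\in I}z_a^{-1}$. The sensors absorb the entries of the empty set and the full set. The other $2^k-2$ monomials $x_I$ are distinct on $\Omega_k$.

Actuator 1 is masked exactly when some polynomial in $x$, with Laurent coefficients, degree at most $n_u-1$ and constant term $S_k$, vanishes at all these monomials. If $n_u-1\ge2^k-2$, then $S_k\prod_I(1-x/x_I)$ is such a polynomial. Otherwise it has more roots than its degree, so $S_k\equiv0$. The isolation order of actuator 1 is therefore

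$$\min\{k:\ 2^k\ge m,\ S_k\not\equiv0\}.$$

With fourteen actuators and $S_4\not\equiv0$, Theorem IV.3 gives $\Theta(\sigma^8)$ samples, attained without healthy data. A static plant as in Scenario 2 with the same sixteen channels needs $\Omega(\sigma^{30})$.

## VII. CONCLUSIONS

For independent, stationary, bounded faults of finite memory, left invertibility of pairs replaces left invertibility of the whole fault subsystem. Under Assumption II.1 and for sufficiently large fault classes, the isolation order gives the exact noise exponent, and knowing the plant does not improve it. Our constants are not tracked and may grow rapidly with the order, the memory and the number of channels. Sharp constants, and corresponding limits for nonstationary or partly dependent faults, remain open.
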